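# The Calibration Cost of Visible Decisions in Online Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An online out-of-distribution (OOD) detector should control the false discovery rate (FDR) and miss few OOD examples, although it has only finitely many in-distribution calibration examples and does not know which score function will work. Its decisions are also often visible to whoever supplies the next input. We determine when detection is possible in this situation. Let $n$ be the length of the stream, $m$ the calibration size, $\alpha$ the FDR level and $d$ the VC dimension of the candidate rejection regions. Up to logarithmic factors, the worst-case number of OOD examples needed for detection is $d(1+n/(\alpha m))$ if the stream ignores the decisions, and $d(1+n/(\alpha m))^2$ if it may react to them. In particular, when OOD examples are a constant fraction of a reacting stream, about $\sqrt{dn}/\alpha$ calibration examples are necessary and sufficient. A new algorithm, decoy LOND, attains both thresholds with finite-sample FDR control and without labels. The lower bounds cover all detectors and already hold in VC dimension two.

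## 1. Introduction

An OOD detector consists of a score function and a rule that turns scores into decisions. Ma, Zou & Liu (2025) treat the second part as online multiple testing. Their g-LOND algorithm controls the FDR with empirical p-values computed from one calibration set. They also give conditions under which its false positive rate (FPR), the fraction of OOD examples that are accepted, tends to zero.

The two guarantees concern different settings. The FDR theorem uses a finite calibration set and allows any dependence between valid p-values. The FPR theorem uses exact p-values, independent test statistics and a score that is already known to separate OOD data from in-distribution (ID) data.

In deployment, the right score depends on the OOD examples that arrive, so it has to be learned from the unlabeled stream. The stream may in turn react to the detector, as when a fraudster sees which transactions were blocked. Each decision then reveals a little about the calibration set on which all later decisions rely. *How large must a calibration set be for an online detector to learn what to reject, control the FDR and have vanishing FPR, when its decisions can be observed?*

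We answer this question up to logarithmic factors. The detector competes with the best region, chosen in hindsight, from a class of VC dimension $d$. The table gives the thresholds for the worst such class.

| | Stream ignores decisions | Stream reacts to decisions |
|---|---|---|
| OOD examples needed | $d\,(1+\frac{n}{\alpha m})$ | $d\,(1+\frac{n}{\alpha m})^2$ |
| Calibration size needed for $n^{1-\beta}$ OOD examples, with $d,\alpha$ fixed | $n^{\beta}$ | $n^{(1+\beta)/2}$ |

The last column may be unexpected. A calibration set estimates the probabilities of all regions in a VC class at once, and these estimates remain accurate however often they are used. Even so, a detector built on that set can be worn out after about $\alpha^2m^2/d$ visible decisions. The contributions are as follows.

- (1) We introduce the decoy LOND (d-LOND) algorithm. It controls the FDR at all times, for every ID distribution and every reacting stream (Theorem 4.3).
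- (2) We bound the number of OOD examples that it misses, for every VC class and with no model for their values or arrival times (Theorem 5.2).
- (3) We prove matching lower bounds for all detectors (Theorem 5.4). Together, these results give the exact exponents at which the FPR can tend to zero (Theorem 5.5).

## 2. Related Work

**OOD Detection.** Fang et al. (2022) prove that OOD detection is in general not learnable from ID data alone. An unlabeled test sample helps (G. Blanchard et al., 2010). For a batch of test points, Bates et al. (2023) and Mary & Roquain (2022) control the FDR with a finite calibration set, and the latter also study how large it must be. Marandon et al. (2024) learn the score after mixing calibration and test points, an idea that our decoys follow. Test points cannot react to decisions in these batch settings. Balachandran (2026) studies poisoning of detectors that adapt to an unlabeled stream.

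**FDR Control.** LOND is due to Javanmard & Montanari (2015). Xu & Ramdas (2024) give e-value and randomized versions that are valid under any dependence, and Fischer et al. (2024) make the guarantee for e-LOND uniform in time. Our last step uses the same argument as these papers and Ma et al. (2025). The difficulty here is to construct evidence that is still valid after the stream has reacted.

**Adversarial Injections.** Goel et al. (2023) study labeled prediction with abstention when adversarial points are injected into an i.i.d. stream. They show that finite VC dimension suffices if the clean distribution is known. Edelman & Goel (2026), Yu & Blanchard (2026) and M. Blanchard et al. (2026) treat unknown distributions, with extra structural assumptions for adaptive adversaries. Edelman & Goel ask what can be done with limited sample access to the clean distribution. We answer the corresponding question for unlabeled detection under FDR control.

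**Adaptive Data Analysis.** A sample of size $m$ can answer about $m^2$ adaptively chosen statistical queries (Dwork et al., 2015), and in general no more (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Those lower bounds use query classes of unbounded VC dimension, so they do not imply ours. We borrow their one-time pads and their fingerprinting argument, which goes back to Tardos (2008). The new step is a class of VC dimension two on which successful detection forces the detector to answer fingerprinting queries. Our upper bound uses noisy aggregation of independent copies (Hassidim et al., 2020), the sparse vector idea (see Dwork & Roth, 2014), and information bounds in the manner of Russo & Zou (2016) and Feldman & Steinke (2018).

## 3. Preliminaries

### 3.1. Out-of-Distribution Detection

Let $P$ be the unknown ID distribution on a standard Borel space $\mathcal X$. Let $\mathcal A$ be a class of candidate rejection regions that contains $\emptyset$ and has VC dimension at most $d$, where $d\ge1$. For example, $\mathcal A$ may consist of the sublevel sets of a family of score functions. We assume the usual measurability of suprema over $\mathcal A$. For a sample $Z$, $|A\cap Z|$ counts with multiplicity.

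A *detector* receives $m\ge2$ i.i.d. calibration examples from $P$ and an independent random seed. At time $t$ it sees $X_t$ and makes an irrevocable decision $R_t\in\{0,1\}$, where $R_t=1$ means OOD. It receives no labels.

### 3.2. A Statistical Framework with Visible Decisions

**Definition 3.1 (Reactive and passive streams).** Let $\zeta_1,\zeta_2,\dots$ be i.i.d. from $P$, and let $\Omega$ be the private randomness of the stream. The sequence $\zeta$, the variable $\Omega$, the calibration set and the seed are independent. In a *reactive* stream, the label $Y_t\in\{0,1\}$ is a function of $(\Omega,X_{<t},R_{<t})$. If $Y_t=0$, then $X_t=\zeta_t$ is ID. If $Y_t=1$, then $X_t$ is OOD and is an arbitrary function of $(\Omega,X_{<t},R_{<t})$. The stream is *passive* if these functions do not depend on $R_{<t}$.

The stream may know $P$ and the detector's algorithm. Write $D(n)=\sum_{t\le n}R_t$ and $n_1=\sum_{t\le n}Y_t$. As in Ma et al. (2025), ID is the positive class, so a false positive is a missed OOD example. Define
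$$\mathrm{FDP}(n)=\frac{\sum_{t\le n}(1-Y_t)R_t}{\max\{D(n),1\}},\qquad \mathrm{FP}(n)=\sum_{t\le n}Y_t(1-R_t),$$
together with $\mathrm{FDR}(n)=\mathbb E\,\mathrm{FDP}(n)$ and $\mathrm{FPR}=\mathrm{FP}(n)/\max\{n_1,1\}$. The benchmark is the best region of ID probability at most $\delta$, chosen with knowledge of $P$ and all labels:
$$\mathrm{FP}^*_\delta(n)=\min_{A\in\mathcal A:\,P(A)\le\delta}\ \sum_{t\le n}Y_t\mathbf 1(X_t\notin A).$$

### 3.3. LOND Algorithm

Fix $\alpha\in(0,1)$ and a nonincreasing sequence $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. LOND tests the $t$-th example at level
$$\alpha_t=\alpha\gamma_t\,(D(t-1)+1).$$
The g-LOND algorithm compares this level with a transformed p-value of a fixed score. We keep the levels and learn the evidence from the stream.

### 3.4. Decoy LOND Algorithm

The parameters are positive integers $s,L$ with $(L+1)s\le m$, and a cap $N\in\mathbb N\cup\{\infty\}$ on the number of rejections. Put
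$$K=\lceil d\log_2(2m+1)\rceil,\qquad \delta=K/s,\qquad h(a)=\frac1{1+m^{1-2a}}.$$

**Algorithm 1 (d-LOND).**

1. Take disjoint blocks $Z^0,Z^1,\dots,Z^L$ of size $s$ from the calibration set. The points of $Z^1,\dots,Z^L$ are the *decoys*.
2. Keep the regions in $\mathcal A^0=\{A\in\mathcal A:|A\cap Z^0|\le 6K\}$.
3. For $t\ge0$, $1\le l\le L$ and $0\le j<s$, let
$$M_t^{l,j}=\max_{A\in\mathcal A^0}\Big\{\sum_{i\le j}\mathbf 1(Z^l_i\in A)+\sum_{i\le t}\mathbf 1(X_i\in A)\Big\}.$$
4. When $X_t$ arrives, compute
$$a_t=\frac1{Ls}\sum_{l,j}\big(M_t^{l,j}-M_{t-1}^{l,j}\big),\qquad q_t=\min\Big\{1,\frac{\alpha_t}{37\delta}\Big\}\,\mathbf 1(D(t-1)<N).$$
5. **Output:** set $R_t=1$ with probability $q_t\,h(a_t)$, using fresh randomness.

Each increment in step 4 is zero or one, and acts as a vote that $X_t$ is OOD. The votes telescope, so in total they keep up with the best region on every sequence. This is a form of the be-the-leader principle (Kalai & Vempala, 2005). A new ID example acts like one more decoy, and few decoys can raise the maximum. Finally, the logistic function $h$ hides the contribution of each block.

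Since $h$ is convex on $[0,\frac12]$, with $h(0)\le1/m$, $h(\frac12)=\frac12$ and $1-h(a)=h(1-a)$, we have
$$h(a)\le 2a+\frac1m,\qquad 1-h(a)\le2(1-a)+\frac1m\qquad(0\le a\le1).\tag{1}$$

## 4. FDR Control of d-LOND Algorithm

Write $Z=(Z^1,\dots,Z^L)$. Let $I_t=I(Z;X_{<t}\mid Z^0)$ be the conditional mutual information, in nats, between the decoys and the past stream. The first lemma shows that an ID example receives few votes unless this information exceeds the order of $LK$.

**Lemma 4.1.** *For every reactive stream and every $t$,*
$$\mathbb E[(1-Y_t)a_t]\le 15\delta+\frac{6I_t}{Ls}.$$

The second lemma bounds the information by the number of rejections, whatever the length of the stream.

**Lemma 4.2.** *For a passive stream, $I_t=0$. For a reactive stream, $I_t\le 2N(\log m)^2/L$.*

We therefore work under the following condition:
$$\text{the stream is passive,}\qquad\text{or}\qquad L\ge 2\log m\,\sqrt{N/K}.\tag{2}$$

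**Theorem 4.3.** *Under (2), d-LOND satisfies*
$$\mathbb E\Big[\sup_{n\ge1}\mathrm{FDP}(n)\Big]\le\alpha.$$

These three results are proved in Appendix A.1. The theorem does not require any region in $\mathcal A$ to describe the OOD examples, and it places no bound on their number.

## 5. Asymptotic FPR of d-LOND Algorithm

### 5.1. Analytical Framework

Set
$$\omega=\frac n{\alpha m},\qquad N_{\rm pas}=d(1+\omega),\qquad N_{\rm rea}=d(1+\omega)^2.$$
The notation $\widetilde O$ hides absolute constants and powers of $\log(dmn/\alpha)$.

**Definition 5.1 (Sparse separated streams).** Let $0<\beta<1$ and $r>\beta$. A sequence of problems indexed by $n$ is *$(\beta,r)$-separated* if $n_1/n^{1-\beta}\to1$ in $L^1$ and $\mathbb E\,\mathrm{FP}^*_{n^{-r}}(n)=o(n^{1-\beta})$.

This includes the generalized Gaussian-like model of Ma et al. (2025). There a statistic has ID survival function $\Psi$ with $-\log\Psi(x)\sim x^\lambda/\lambda$, and OOD examples shift it by $(\lambda r_0\log n)^{1/\lambda}$. Take $\beta<r<r'<r_0$. The region above $(\lambda r'\log n)^{1/\lambda}$ has ID probability $n^{-r'+o(1)}$ and misses a vanishing fraction of the OOD examples. We need only that this region belongs to $\mathcal A$. The detector need not know which statistic defines it.

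### 5.2. Upper Bound for d-LOND Algorithm

**Theorem 5.2.** *Assume (2) and $\gamma_n>0$, and put $J=37\delta/(\alpha\gamma_n)$. Then*
$$\mathbb E\,\mathrm{FP}(n)\le 2\,\mathbb E\,\mathrm{FP}^*_\delta(n)+24K+76n\delta+J\log(1+J)+\mathbb E(n_1-N)_+.$$

**Corollary 5.3.** *For every class of VC dimension at most $d$, and all $n,m,\alpha,N$, the following hold.*

1. *Some detector controls the FDR at level $\alpha$ on all passive streams and satisfies, on each of them,*
$$\mathbb E\,\mathrm{FP}(n)\le2\,\mathbb E\,\mathrm{FP}^*_0(n)+\widetilde O(N_{\rm pas}).$$
2. *Some detector controls the FDR at level $\alpha$ on all reactive streams and satisfies, whenever $\mathbb E(n_1-N)_+\le\sqrt N$,*
$$\mathbb E\,\mathrm{FP}(n)\le2\,\mathbb E\,\mathrm{FP}^*_0(n)+\widetilde O\big(\sqrt{N\,N_{\rm rea}}\big).$$

Appendix A.2 contains both proofs. The condition in part 2 holds if $n_1\le N$, or if $n_1$ is binomial with mean at most $N$. With about $N$ OOD examples, the error terms are thus negligible once $N$ exceeds $N_{\rm pas}$ or $N_{\rm rea}$ by a polylogarithmic factor.

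### 5.3. Lower Bound for All Detectors

**Theorem 5.4.** *There is an absolute constant $c>0$ and, for each $d\ge2$, a class $\mathcal A_d$ of VC dimension at most $d$ with the following property. Let $\alpha\le1/8$ and $\eta\in(0,1]$. Consider either passive streams with $N_\star=N_{\rm pas}$, or reactive streams with $N_\star=N_{\rm rea}$. Suppose that*
$$400/\eta^2\le\nu\le\min\{n/4,\ c\,\eta^4N_\star\}.$$
*Let a detector have $\mathrm{FDR}(n)\le\alpha$ for every $P$ and every stream of that kind. Then there are a distribution $P$ and a stream of that kind such that $n_1\sim\mathrm{Bin}(n,\nu/n)$ and*
$$\mathbb E\,\mathrm{FP}^*_0(n)\le\eta\nu,\qquad \mathbb E\,\mathrm{FP}(n)\ge\nu/4.$$

The proof is in Appendix A.3. In the construction, an OOD example can be recognized only through its relation to ID points that have not appeared in the stream. The calibration points are the only such points that the detector holds. A few probing examples reveal which points it relies on, and later OOD examples avoid them.

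Combining the two bounds gives the exact exponents.

**Theorem 5.5.** *Fix $\alpha\le1/8$, $0<\beta<1$, $r>\beta$, $\rho\ge0$ and $\kappa>0$. Let $d=\lceil2n^\rho\rceil$, $m=\lceil n^\kappa\rceil$, and*
$$\kappa^*=\begin{cases}\beta+\rho&\text{for passive streams,}\\ (1+\beta+\rho)/2&\text{for reactive streams.}\end{cases}$$
*For either kind of stream, call a detector valid if $\mathrm{FDR}(n)\le\alpha$ for every $P$ and every stream of that kind.*

1. *If $\rho<1-\beta$ and $\kappa>\kappa^*$, then for all classes of VC dimension at most $d$, suitably tuned d-LOND is valid and has $\mathrm{FPR}\to0$ in probability on every $(\beta,r)$-separated sequence.*
2. *If $\rho>1-\beta$ or $\kappa<\kappa^*$, then no sequence of valid detectors has this property for the classes $\mathcal A_d$.*

The proof is in Appendix A.4. Compared with Theorem 5.3 of Ma et al. (2025), part 1 allows every $\beta<1$ instead of $\beta<1/2$. It also allows a finite calibration set, an unknown score, and OOD examples that respond to earlier decisions.

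**Remark 5.6.** Tuning can be avoided at a polylogarithmic cost. Run one copy for each dyadic pair $s\le m$, $N\le 2n$ that fits, dividing the calibration set and the level $\alpha$ equally among the pairs. Reject when any copy rejects. The FDP of the union is at most the sum of the FDPs. For each copy, the calibration data and seeds of the others can be included in $\Omega$, so Theorems 4.3 and 5.2 still apply.

## 6. Conclusion

A finite calibration set allows an online detector to learn its rejection region without labels, control the FDR and reach vanishing FPR. Visible decisions square the factor $1+n/(\alpha m)$ in the number of OOD examples that this requires, and in the worst case no detector avoids the loss.

The results are theoretical, and no experiments are reported. The upper bound holds for every VC class, but it uses up to $m$ maximizations over the class per example, and its constants and logarithms are not optimized. The lower bound uses a specially constructed class, and particular families can be easier. For instance, no stream can change the false alarm probability of a fixed threshold on a fixed score. The exact cost for specific families of neural scores remains open.

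## Impact Statement

The results quantify when a detector whose decisions are public needs new calibration data. The attack in the lower bound concerns an artificial class and does not target a deployed system.

## A. Proofs

### A.1. Proofs of Lemmas 4.1 and 4.2 and Theorem 4.3

We begin with a standard symmetrization bound. Put $G_l=\max_{A\in\mathcal A^0}|A\cap Z^l|$.

**Lemma A.1.** *We have $\mathbb E(3/2)^{G_l}\le2^{7K}$ and $\mathbb EG_l\le12K$. With probability at least $1-1/m$, every $A\in\mathcal A$ with $P(A)\le\delta$ belongs to $\mathcal A^0$.*

*Proof.* For independent samples $U,U'$ of size $s$ from $P$,
$$\mathbb E\sup_{A\in\mathcal A}(3/2)^{|A\cap U|}(1/2)^{|A\cap U'|}\le2^K.\tag{3}$$
To see this, swap $U_i$ and $U_i'$ independently with probability $1/2$, which preserves their joint law. For a fixed trace of $A$ on the $2s$ points, each pair contributes a factor with mean $1$ or $3/4$. By Sauer's lemma there are at most $(2s+1)^d\le2^K$ traces. Summing over them gives (3).

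Taking $(U,U')=(Z^l,Z^0)$ gives the first claim, because $|A\cap Z^0|\le6K$ on $\mathcal A^0$. Jensen's inequality then gives $\mathbb EG_l\le7K\log2/\log(3/2)\le12K$.

If $P(A)\le\delta$, Jensen's inequality also gives $\mathbb E(1/2)^{|A\cap U'|}\ge2^{-K}$. Hence (3) implies $\mathbb E\sup_{P(A)\le\delta}(3/2)^{|A\cap Z^0|}\le4^K$. By Markov's inequality, the last claim fails with probability at most $4^K(2/3)^{6K}\le2^{-K}\le1/m$. ∎

**Proof of Lemma 4.1.** We average over prefixes to obtain exponential tails, as in Aden-Ali et al. (2023).

Condition on $Z^0$ and fix a deterministic history $x=(x_1,\dots,x_{t-1})$. Let $M^{l,j}(x)$, for $0\le j\le s$, be the maximum in step 3 for this history. Let $\Lambda_{l,j}(x)$ be the $P$-probability that adding one further point raises this maximum, and put $\Lambda_l(x)=\sum_{j<s}\Lambda_{l,j}(x)$.

The increment $b_j=M^{l,j+1}(x)-M^{l,j}(x)$ is zero or one. Its conditional mean given $Z^l_1,\dots,Z^l_j$ is $\Lambda_{l,j}(x)$. Therefore
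$$\mathbb E\big[(2/3)^{b_j}\mid Z^0,Z^l_1,\dots,Z^l_j\big]=1-\Lambda_{l,j}(x)/3\le e^{-\Lambda_{l,j}(x)/3}.$$
Also $\sum_{j<s}b_j=M^{l,s}(x)-M^{l,0}(x)\le G_l$. Iterated conditioning gives
$$\mathbb E\big[e^{\Lambda_l(x)/3}(2/3)^{G_l}\mid Z^0\big]\le1.$$
Let $\mu=\mathbb E[(3/2)^{G_1}\mid Z^0]$. By Cauchy–Schwarz and the independence of the blocks,
$$\mathbb E\Big[\exp\Big(\frac16\sum_l\Lambda_l(x)\Big)\,\Big|\,Z^0\Big]\le\mu^{L/2}\qquad\text{for every }x.$$

The Donsker–Varadhan inequality states that $\mathbb E_Qg\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^g$ for bounded $g$. Given $Z^0$, apply it with $Q$ the joint law of $(Z,X_{<t})$ and $Q'$ the product of its marginals. Lemma A.1 gives $\mathbb E\log\mu\le7K\log2$, so averaging over $Z^0$ yields
$$\mathbb E\sum_l\Lambda_l(X_{<t})\le6I_t+21LK\log 2\le6I_t+15LK.$$
Finally, $\zeta_t$ is independent of $(Y_t,X_{<t},Z^0,Z)$. Hence
$$\mathbb E[(1-Y_t)a_t]=\frac1{Ls}\,\mathbb E\Big[(1-Y_t)\sum_l\Lambda_l(X_{<t})\Big]\le15\delta+\frac{6I_t}{Ls}.\qquad∎$$

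**Proof of Lemma 4.2.** A passive stream is independent of the calibration set, so $I_t=0$.

For a reactive stream, let $\Xi=(\Omega,\zeta,Z^0)$, which is independent of $Z$. Each $X_i$ is a function of $(\Xi,R_{<i})$. Write $Z^{-l}$ for the decoy blocks other than $Z^l$. Data processing, the independence of the blocks and the chain rule give
$$I_t\le I(Z;R_{<t}\mid\Xi)\le\sum_lI(Z^l;R_{<t}\mid\Xi,Z^{-l})=\sum_l\sum_{i<t}I(Z^l;R_i\mid\Xi,Z^{-l},R_{<i}).\tag{4}$$

Let $a_i^{-l}$ be $a_i$ with the votes of block $l$ set to zero. Then $0\le a_i-a_i^{-l}\le1/L$, and both $q_i$ and $a_i^{-l}$ are functions of $(\Xi,Z^{-l},R_{<i})$. A conditional mutual information is at most the expected divergence from any reference law determined by the conditioning variables. Writing $\mathrm{kl}$ for the Bernoulli divergence, the $(l,i)$ term in (4) is thus at most
$$\mathbb E\,\mathrm{kl}\big(q_ih(a_i),q_ih(a_i^{-l})\big)\le\mathbb E\big[q_i\,\mathrm{kl}\big(h(a_i),h(a_i^{-l})\big)\big],$$
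where we used convexity.

The log-odds of $h(a)$ equal $(2a-1)\log m$. By Taylor's theorem, the divergence between two Bernoulli laws is half the squared difference of their log-odds, multiplied by the variance of an intermediate Bernoulli law. Here that variance is at most $h(a_i)$. The term is therefore at most
$$\frac{2(\log m)^2}{L^2}\,\mathbb E[q_ih(a_i)]=\frac{2(\log m)^2}{L^2}\,\mathbb ER_i.$$
Sum over $l$ and $i$, and use $\sum_iR_i\le N$. ∎

**Proof of Theorem 4.3.** Under (2), Lemma 4.2 gives $I_t\le LK/2$. By Lemma 4.1, inequality (1) and $1/m\le\delta$,
$$\mathbb E[(1-Y_t)a_t]\le18\delta,\qquad \mathbb E[(1-Y_t)h(a_t)]\le37\delta.\tag{5}$$
If $R_t=1$ and $n\ge t$, then $D(n)\ge D(t-1)+1$. Consequently,
$$\mathbb E\sup_n\mathrm{FDP}(n)\le\sum_t\mathbb E\frac{(1-Y_t)q_th(a_t)}{D(t-1)+1}\le\sum_t\frac{\alpha\gamma_t}{37\delta}\,\mathbb E[(1-Y_t)h(a_t)]\le\alpha.\qquad∎$$

### A.2. Proofs of Theorem 5.2 and Corollary 5.3

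**Proof of Theorem 5.2.** All sums over $t$ run up to $n$. We have
$$\mathbb E\,\mathrm{FP}(n)=\mathbb E\sum_tY_t(1-h(a_t))+\mathbb E\sum_tY_th(a_t)(1-q_t).\tag{6}$$

*First sum.* On the event in Lemma A.1, telescoping gives
$$\sum_ta_t=\frac1{Ls}\sum_{l,j}(M_n^{l,j}-M_0^{l,j})\ge n_1-\mathrm{FP}^*_\delta(n)-\frac1L\sum_lG_l.$$
On that event, therefore,
$$\sum_tY_t(1-a_t)\le\mathrm{FP}^*_\delta(n)+\frac1L\sum_lG_l+\sum_t(1-Y_t)a_t.$$
Off the event, the left side is at most $n$. By Lemma A.1 and (5), its expectation is at most $\mathbb E\,\mathrm{FP}^*_\delta(n)+12K+19n\delta$. By (1), the first sum in (6) is at most $2\,\mathbb E\,\mathrm{FP}^*_\delta(n)+24K+39n\delta$.

*Second sum, before the cap is reached.* For $k\le N$, consider the times with $D(t-1)=k-1$. At these times $q_t\ge\min\{1,k/J\}$, so $1-q_t\le(J/k-1)_+\,q_t$. They contain at most one rejection, so their contribution is at most $(J/k-1)_+$. The sum over $k$ is zero if $J\le1$. Otherwise it is at most
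$$J-1+\int_1^J(J/x-1)\,dx=J\log J.$$

*Second sum, after the cap is reached.* Let $V$ be the number of rejected ID examples. If the cap is reached, then $N-V$ OOD examples have been rejected, and at most $(n_1-N)_++V$ remain. By (5), $\mathbb EV\le37n\delta$.

Adding the three bounds proves the theorem. ∎

**Proof of Corollary 5.3.** Take $\gamma_t=1/n$ for $t\le n$ and $\gamma_t=0$ afterwards, so that $J=37n\delta/\alpha$. Note that $\mathrm{FP}^*_\delta\le\mathrm{FP}^*_0$.

For part 1, take $L=1$, $N=\infty$ and $s=\lfloor m/2\rfloor$. Then $\delta=\widetilde O(d/m)$.

For part 2, we may assume $N\ge d$. Otherwise $\mathbb En_1\le2N\le2\sqrt{NN_{\rm rea}}$, and never rejecting meets the bound. Take $L=\lceil2\log m\sqrt{N/K}\rceil$ and $s=\lfloor m/(L+1)\rfloor$. If $s\ge1$, then $\delta\le2K(L+1)/m=\widetilde O(\sqrt{dN}/m)$, and the error terms in Theorem 5.2 are $\widetilde O((1+\omega)\sqrt{dN})$. If $s=0$, then $m=\widetilde O(\sqrt{N/d})$. In that case $n=\widetilde O(\omega\sqrt{dN})$, and never rejecting again meets the bound. ∎

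### A.3. Proof of Theorem 5.4

**Step 1: The class.** Let $k=\lfloor d/2\rfloor\ge d/3$, $\mathbb T=\mathbb R/\mathbb Z$, and
$$\mathcal X=\{x_0\}\cup(\mathbb N\times\mathbb T^{\mathbb N}).$$
This space is Borel isomorphic to $\mathbb R$. A point $(i,f)$ has *index* $i$ and *color* $i\bmod k$. Define the symmetric pairing
$$\langle(i,f),(j,g)\rangle=f(j)+g(i)\in\mathbb T.$$
Finite sequences in $\mathcal X$ form a standard Borel space, so there is a Borel injection, denoted $\mathrm{code}$, from them into $\mathbb T$.

A *chain* is a finite, possibly empty, sequence $(z_1,\dots,z_\ell)$ of points of one color with distinct indices such that
$$\langle z_i,z_j\rangle=\mathrm{code}(z_1,\dots,z_{i-1})\qquad\text{for all }i<j.$$
Let $\mathcal A_d$ consist of the unions of one chain of each color.

Suppose that three points occur in a chain as $z_g,z_i,z_j$ with $g<i<j$. In any chain containing $z_i$ and $z_j$, their pairing is the code of a prefix. By injectivity this prefix is $(z_1,\dots,z_{i-1})$, which contains $z_g$. Thus no three points of one color are shattered. No region contains $x_0$, so $\mathcal A_d$ has VC dimension at most $2k\le d$.

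**Step 2: The case $\omega<1$.** For small $c$, the hypothesis gives $\nu\le\eta k$. Let $P$ have a uniform index in $\{1,\dots,k\}$ and independent uniform coordinates. Let the labels be i.i.d. Bernoulli$(\nu/n)$, and draw the OOD examples from $P$ too.

The observations have the same law as an all-ID stream, so $\mathbb P(D(n)>0)\le\alpha$. The labels are independent of the decisions, so $\mathbb E\,\mathrm{FP}(n)\ge(1-\alpha)\nu$. The first OOD examples of the various colors form a $P$-null region in $\mathcal A_d$. Hence $\mathbb E\,\mathrm{FP}_0^*(n)$ is at most the expected number of OOD pairs of equal color, which is at most $\nu^2/k\le\eta\nu$.

From now on, $\omega\ge1$.

**Step 3: The stream.** Set
$$\varepsilon=\frac\eta{20},\quad w=4\alpha,\quad \bar T=\frac{\nu}{1-w},\quad v=\frac{\bar T}n,\quad u=\frac{vw}{1-v+vw},\quad\theta=\sqrt{\bar T/k}.$$
Then $w,v\le1/2$, $\varepsilon^{-2}\le\bar T\le2\nu$ and $mu\le8\bar T/\omega$. For small $c$, the hypothesis implies
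$$\bar T\le\frac{\varepsilon k\omega}8\quad\text{(passive case)},\qquad \bar T\le\frac{\varepsilon^4k\omega^2}{(16\pi)^2}\quad\text{(reactive case)}.\tag{7}$$

Let $B$ be a large multiple of $k$. Draw an array $F=(F_i(j))_{i\le B,\,j\in\mathbb N}$ of independent uniform elements of $\mathbb T$. Given $F$, let $P$ put mass $1-u$ on $x_0$ and mass $u/B$ on each point $(i,F_i)$. We average over $F$ until the last step.

Each round is independently *active* with probability $v$. An inactive round presents the ID example $x_0$. An active round $t$ has a uniform index $i_t\in\{1,\dots,B\}$ and an independent type:

- *ID*, with probability $w$. Set $p_t=0$.
- *Probe*, with probability $\varepsilon$ in the reactive case and $0$ in the passive case. Draw $p_t$ from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$.
- *Link*, otherwise. Set $p_t=1$.

Given $p_t$, draw independent Bernoulli$(p_t)$ bits $c_{t,j}$ for $j\le B$. Probes and links are OOD, so $n_1\sim\mathrm{Bin}(n,\nu/n)$.

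The stream maintains a chain of each color, initially empty, and a score $S_j$ for each index $j\le B$, initially zero. An index is *live* if its score is at most $\theta$ and it has not occurred in an earlier active round. Let $U_t$ be the set of live indices, other than $i_t$, that have the color of $i_t$. Let $e_t$ be the code of the current chain of that color.

An active ID round presents $(i_t,F_{i_t})$. A probe or link presents $(i_t,f_t)$, where
$$f_t(j)=\begin{cases}e_t-F_j(i_t)&\text{if }j\in U_t\text{ and }c_{t,j}=1,\\ \text{a fresh uniform variable}&\text{if }j=i_t,\\ F_{i_t}(j)&\text{otherwise.}\end{cases}\tag{8}$$
A link with a live index is appended to the chain of its color. After a probe, each score $S_j$ with $j\in U_t$ is increased by $R_t\xi_{t,j}$, where
$$\xi_{t,j}=\frac{c_{t,j}-p_t}{\sqrt{p_t(1-p_t)}}.$$
An index that stops being live never becomes live again.

For fixed $F$, this is a stream in the sense of Definition 3.1. Indeed, conditionally on being ID, the example has law $P$, and the construction never consults the calibration set. Without probes it does not consult the decisions either.

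The maintained sequences are chains. Suppose that links at times $t<t'$ are appended to the same sequence. Then $i_{t'}\in U_t$ and $i_t\notin U_{t'}\cup\{i_{t'}\}$, so (8) gives
$$\langle X_t,X_{t'}\rangle=e_t-F_{i_{t'}}(i_t)+F_{i_{t'}}(i_t)=e_t.$$
The union $A^*$ of the final chains thus belongs to $\mathcal A_d$. The fresh coordinates in (8) ensure that $P(A^*)=0$ almost surely.

**Step 4: What the detector can see.** Assign an index to each of the $m+n$ calibration and stream positions, and ignore it when the position holds $x_0$. In Steps 4–7 we draw these indices without replacement. This changes the law of the experiment by at most $(m+n)^2/B$ in total variation. In particular, $\mathrm{FDR}(n)\le\alpha+o(1)$ as $B\to\infty$.

Let $C$ be the set of indices of calibration points other than $x_0$. For an active round $t$, put $C_t=C\cap U_t$. Let $W_t$ be the set of indices in $\{1,\dots,B\}\setminus C$ that have not occurred in an active round up to and including $t$. Let $\mathcal G_t$ be generated by:

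- the indices and activity indicators of all positions, the calibration set and the seed;
- the examples, types, parameters, bits and rows $F_{i_{t'}}$ of the active rounds $t'<t$;
- if round $t$ is active, the entries $F_{i_t}(j)$ with $j\notin W_t\cup\{i_t\}$.

These $\sigma$-fields increase with $t$. The sets $U_t,C_t$ and the code $e_t$ are $\mathcal G_t$-measurable.

The calibration set uses only the rows of $F$ indexed by $C$. An earlier active round $t'$ uses only row $i_{t'}$ and column $i_{t'}$. Therefore, given $\mathcal G_t$ and the type, parameter and bits of round $t$, the entries
$$F_{i_t}(i_t),\qquad F_{i_t}(j),\ F_j(i_t)\quad(j\in W_t)$$
are independent and uniform. By (8), the coordinates of $X_t$ in $W_t\cup\{i_t\}$ are then independent and uniform, whatever the type and the bits. All its other coordinates are determined by $\mathcal G_t$ and $(c_{t,j})_{j\in C_t}$. Hence there is a $\mathcal G_t$-measurable function $\varphi_t:\{0,1\}^{C_t}\to[0,1]$ such that
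$$\mathbb P(R_t=1\mid\mathcal G_t,\text{type},p_t,c_t)=\varphi_t\big((c_{t,j})_{j\in C_t}\big).\tag{9}$$
In particular, an active ID example is rejected with probability $\varphi_t(\mathbf 0)$, and a link with probability $\varphi_t(\mathbf 1)$. Put
$$\Phi_0=\mathbb E\sum_{t\text{ active}}\varphi_t(\mathbf 0),\qquad\Phi_1=\mathbb E\sum_{t\text{ active}}\varphi_t(\mathbf 1).$$

**Step 5: FDR control bounds $\Phi_0$.** Let $T\sim\mathrm{Bin}(n,v)$ be the number of active rounds, which is $\mathcal G_1$-measurable. Let $Q\in[0,1]$ be the average of $\varphi_t(\mathbf 0)$ over these rounds, with $Q=0$ if $T=0$.

Rejecting $x_0$ can only raise the FDP. The FDP is therefore at least the number of rejected active ID examples divided by $\max\{T,1\}$. By (9), $\mathrm{FDR}(n)\ge w\,\mathbb EQ$. It follows that
$$\Phi_0=\mathbb E[TQ]\le\bar T\,\mathbb EQ+\mathbb E(T-\bar T)_+\le\frac{\bar T}4+\sqrt{\bar T}+o(1)\le\Big(\frac14+\varepsilon\Big)\bar T+o(1).\tag{10}$$

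**Step 6: Links are rejected at almost the same rate.** We claim that
$$\Phi_1-\Phi_0\le\varepsilon\bar T.\tag{11}$$
Note that two distinct positions have indices of the same color with probability at most $1/k$.

In the passive case, $\varphi_t(\mathbf 1)=\varphi_t(\mathbf 0)$ whenever $C_t$ is empty. Thus $\Phi_1-\Phi_0\le\bar T\,mu/k\le8\bar T^2/(k\omega)$, and (7) gives (11).

In the reactive case, fix a function $\varphi$ of finitely many bits. Let $g(p)$ be its mean under independent Bernoulli$(p)$ bits. Differentiation gives
$$\mathbb E_p\Big[\varphi(c)\sum_j\frac{c_j-p}{\sqrt{p(1-p)}}\Big]=\sqrt{p(1-p)}\,g'(p).$$
Integrating against the density of a probe's parameter gives $(\varphi(\mathbf 1)-\varphi(\mathbf 0))/\pi$. By (9), the final scores therefore satisfy
$$\mathbb E\sum_{j\in C}S_j=\frac\varepsilon\pi(\Phi_1-\Phi_0).\tag{12}$$

A score is frozen once it exceeds $\theta$. Hence $S_j\le\theta+\max_t|\xi_{t,j}|$, where the maximum is over probes of the color of $j$ and is zero if there are none. Each $\xi_{t,j}$ has second moment one. For a given calibration position, the expected number of such probes is at most $\varepsilon\bar T/k\le\theta^2$. Bounding the maximum by the square root of the sum of squares shows that its expectation is at most $\theta$.

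The left side of (12) is thus at most $2mu\theta$, and
$$\Phi_1-\Phi_0\le\frac{2\pi mu\theta}\varepsilon\le\frac{16\pi}{\varepsilon\omega}\,\bar T\sqrt{\bar T/k}.$$
Again (7) gives (11).

**Step 7: The region $A^*$ contains most OOD examples.** Fix a round $t$ and condition on its being a link. Since $i_t\notin C$, equation (9) shows that the score of $i_t$ is a martingale up to time $t-1$. Its second moment is at most the expected number of earlier probes of its color, and so at most $\varepsilon\theta^2$. By Chebyshev's inequality, $i_t$ fails to be live with probability at most $\varepsilon$.

The region $A^*$ contains every OOD example except the probes and the links whose indices are not live. Hence
$$\mathbb E\,\mathrm{FP}^*_0(n)\le2\varepsilon\bar T\le4\varepsilon\nu.$$
On the other hand, by (10) and (11), the expected number of rejected OOD examples is at most
$$(1-w)\Phi_1+\varepsilon\bar T\le\Big(\frac14+4\varepsilon\Big)\nu+o(1)\le0.45\,\nu+o(1).$$

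**Step 8: Fixing the distribution.** Return to independent indices and take $B$ large enough. Then $\mathbb E\,\mathrm{FP}(n)\ge\nu/2$ and $\mathbb E\,\mathrm{FP}^*_0(n)\le5\varepsilon\nu=\eta\nu/4$. Some value of $F$ must therefore satisfy
$$\mathbb E[\mathrm{FP}(n)\mid F]-\frac1\eta\,\mathbb E[\mathrm{FP}^*_0(n)\mid F]\ge\frac\nu4.$$
Since $\mathbb E[\mathrm{FP}(n)\mid F]\le\mathbb E[n_1\mid F]=\nu$, both conclusions of the theorem hold for this $F$. ∎

### A.4. Proof of Theorem 5.5

For part 1, choose a small $\xi\in(0,r-\beta)$. Take $s=\lceil Kn^{\beta+\xi}\rceil$ and $\gamma_t=1/n$ for $t\le n$, with $\gamma_t=0$ afterwards. In the passive case take $L=1$ and $N=\infty$. In the reactive case take $N=\lceil n^{1-\beta}\rceil$ and $L=\lceil2\log m\sqrt{N/K}\rceil$.

Since $K=n^{\rho+o(1)}$ and $\rho<1-\beta$, we have $(L+1)s=n^{\kappa^*+\xi+o(1)}$ in both cases. This is at most $m$ if $\xi$ is small and $n$ is large. Theorem 4.3 then gives validity.

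Moreover, $\delta\sim n^{-\beta-\xi}$ eventually exceeds $n^{-r}$, and $J=O(n^{1-\beta-\xi})$. By Definition 5.1, every term on the right side of Theorem 5.2 is $o(n^{1-\beta})$. Markov's inequality and $n_1/n^{1-\beta}\to1$ give $\mathrm{FPR}\to0$ in probability.

For part 2, put $\nu=n^{1-\beta}$ and $\eta=1/\log n$. Under either stated condition, $N_\star/\nu$ grows at least as a positive power of $n$, so Theorem 5.4 applies for large $n$. For any sequence of valid detectors, it gives a $(\beta,r)$-separated sequence with $\mathbb E\,\mathrm{FP}(n)\ge\nu/4$. Since $\mathbb E\,\mathrm{FP}(n)\le\nu\,\mathbb E\,\mathrm{FPR}+\mathbb E(n_1-\nu)_+$, we obtain
$$\liminf_{n\to\infty}\mathbb E\,\mathrm{FPR}\ge1/4.$$
The FPR is bounded by one, so it does not tend to zero in probability. ∎
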